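# Does Regularized EM Need Its Schedule? A Sharp Penalty Threshold for Mixed Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularized EM algorithm of Yi and Caramanis (2015) lowers its penalty geometrically and is analyzed with fresh samples at every iteration. We ask whether the decreasing schedule is needed. For high-dimensional mixed linear regression, the answer depends on whether the data are reused. With fresh samples, an arbitrarily small constant penalty works. On a single dataset, the first penalty decides the outcome through a sharp, explicit threshold. Above the threshold, EM converges linearly. Below it, EM memorizes its initial labels: even without noise, and from an arbitrarily small fixed initial error, it stays at a constant distance from the truth for all time. We prove this for a class of decomposable regularizers and compute the threshold for sparse and low-rank regression.

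## 1 Introduction

Yi and Caramanis (2015) extend EM to high dimensions by penalizing the M-step, with a penalty that decreases geometrically to a floor. Their guarantees concern a version that draws new samples at each iteration. Both features could be taken for conveniences of the proof. We show that for symmetric mixed linear regression at high signal-to-noise ratio, either one can be dropped, but not both.

Let the true parameter $\beta^*\in\mathbb R^p$ be a sparse unit vector. Start from a point at angle $\theta\in(0,\pi/2)$ to $\beta^*$, in a random direction. With $n$ samples and the $\ell_1$ penalty, the critical penalty is
$$\lambda_c=\sqrt{\frac{q}{1-q}}\sqrt{\frac{2\log(p/n)}{n}},\qquad q=\frac{\theta-\sin\theta\cos\theta}{\pi}.$$
If the first penalty exceeds $\lambda_c$, one iteration corrects almost every label, and the penalty may then be lowered to the noise level. If it is below $\lambda_c$, noiseless EM mislabels a fraction $\theta/\pi$ of the samples forever, and all its iterates stay near $(1-2q)\beta^*$. The resampled algorithm has no such threshold.

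The main difficulty is the unbounded time horizon. The initial labels need not be a fixed point, and a few corrections could trigger more. We rule this out by computing the curvature of the M-step's value function down to the scale of one label, simultaneously for exponentially many labelings.

The all-time result covers noiseless EM, and hard-assignment EM with small noise. For the soft E-step with noise we prove the same threshold over any fixed horizon, and trapping over longer horizons for small penalties. We do not prove all-time trapping for the soft E-step in general.

### Background and Related Work

Balakrishnan et al. (2017) give a local theory of unpenalized EM. Städler et al. (2010) study mixture regression with a constant $\ell_1$ penalty, without statistical guarantees for the local optimum that EM reaches. Yi and Caramanis (2015) and Zhang et al. (2020) analyze a schedule with sample splitting. Wang et al. (2023) remove the splitting. They keep the schedule for their proofs, but use a constant penalty in practice. These works give sufficient conditions for convergence and do not show that a schedule is necessary. The sharp analysis of alternating minimization by Chandrasekher et al. (2021) uses fresh samples. Okajima and Takahashi (2024) study data reuse in bilinear regression by the replica method.

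The closest negative results concern Lloyd's algorithm. Silva-Sánchez and Lederman (2025) and Lederman et al. (2026) show that in very noisy high-dimensional Gaussian mixtures, nearly every partition is a fixed point, because each sample attracts its own centroid. The same kind of self-influence drives our result. Here it operates without noise, its strength is set by the penalty, and we determine exactly when it wins.

We view the penalized residual as a projection, as in Tibshirani and Taylor (2012). Stability of the M-step at small penalties follows the quotient-property argument of Wojtaszczyk (2010). Our curvature estimate uses the scaling behind Steiner formulas (McCoy and Tropp, 2014) to control degrees of freedom. Bellec and Zhang (2021) give related variance bounds.

**Notation:** On $\mathbb R^n$ we write $\langle u,v\rangle_n=u^\top v/n$ and $\|u\|_n^2=\langle u,u\rangle_n$. The Euclidean norm is $\|\cdot\|$. The vector $u_J$ is $u$ with entries outside $J$ set to zero, $P_V$ is the projection onto $V$, and $\operatorname{sgn}0=1$. Limits are taken as $n\to\infty$, and "whp" means with probability tending to one. Random $o(1)$ terms tend to zero in probability, in the norm $\|\cdot\|_n$ for vectors in $\mathbb R^n$. Constants $C,c>0$ do not depend on $n$ or $t$.

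Section 2 describes the algorithm. Section 3 states the general results, and Section 4 applies them to two models. Section 5 proves the main theorem. The remaining proofs are in the appendices.

## 2 Regularized EM Algorithm

### 2.1 Algorithm

We observe $y_i=Z_i\langle x_i,\beta^*\rangle+\sigma\xi_i$ for $i\le n$. The covariates $x_i\sim N(0,I_p)$, the noises $\xi_i\sim N(0,1)$ and the uniform signs $Z_i$ are independent. Let $X$ have rows $x_i$. We scale so that $\|\beta^*\|=1$, so the signal-to-noise ratio is $\mathrm{SNR}=1/\sigma$.

The E-step maps fitted values $u\in\mathbb R^n$ to pseudo-responses by one of two rules:
$$\mathcal E_i(u)=|y_i|\tanh(|y_i|u_i/\sigma^2)\quad\text{(soft)},\qquad \mathcal E_i(u)=|y_i|\operatorname{sgn}u_i\quad\text{(hard)}.$$
The soft rule is EM for $\sigma>0$. The hard rule is EM for $\sigma=0$ and hard-assignment EM otherwise. Regularized EM iterates
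$$\psi^{(t-1)}=\mathcal E(X\beta^{(t-1)}),\qquad \beta^{(t)}\in\arg\min_\beta\ \tfrac12\|\psi^{(t-1)}-X\beta\|_n^2+\lambda_t\mathcal R(\beta),\tag{2.1}$$
where $\mathcal R$ is a norm. Our results hold for any choice of minimizer.

The schedule $\lambda_t=\kappa\lambda_{t-1}+\Delta$ of Yi and Caramanis can be written as
$$\lambda_t=\lambda_\infty+\kappa^{t-1}(\lambda_1-\lambda_\infty).$$
We fix $\kappa\in(0,1)$ and take deterministic $\lambda_1>0$ and $\lambda_\infty\in[0,\lambda_1]$. A constant penalty is the case $\lambda_\infty=\lambda_1$. The *resampled* algorithm performs each iteration of (2.1) on a new batch of $n$ samples.

Iterate $t$ assigns sample $i$ the label $\operatorname{sgn}(y_i)\operatorname{sgn}\langle x_i,\beta^{(t)}\rangle$. Let $\ell_t$ be the fraction of these labels that differ from $Z_i$.

### 2.2 Example Models

In *sparse mixed regression*, $\beta^*$ has $k$ nonzero entries and $\mathcal R$ is the $\ell_1$ norm. In *low-rank mixed regression*, $\beta^*$ is a $p_1\times p_2$ matrix of rank $k$, $p=p_1p_2$, and $\mathcal R$ is the nuclear norm.

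## 3 A General Threshold Theorem

### 3.1 Framework

Let $\mathcal R^*$ be the dual norm and $B^*$ its unit ball. For $g\sim N(0,I_p)$, put $\mathcal D(x)=\mathbb E\operatorname{dist}(g,xB^*)$. The first condition identifies the scale $w=w_n$ at which the regularizer begins to fit noise.

**Condition 1** (Critical Width $w$). For every fixed $\varepsilon\in(0,1)$,
$$\mathcal D((1+\varepsilon)w)/\sqrt n\to0,\qquad \mathcal D((1-\varepsilon)w)/\sqrt n\to\infty .$$

The second is the usual sample size requirement for a decomposable regularizer (Negahban et al., 2012).

**Condition 2** (Structure $\Psi$). There are subspaces $\mathcal S\subseteq\overline{\mathcal S}$ such that $\beta^*\in\mathcal S$ and $\mathcal R(b+b')=\mathcal R(b)+\mathcal R(b')$ for $b\in\mathcal S$, $b'\in\overline{\mathcal S}^\perp$. With $\Psi=\sup\{\mathcal R(b):b\in\overline{\mathcal S},\|b\|=1\}$, we have $\chi:=w\Psi/\sqrt n\to0$.

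The third says that the initial error has no structure that the regularizer can exploit.

**Condition 3** (Diffuse Initialization $\theta$). The deterministic starting point is $\beta^{(0)}=\alpha_1\beta^*+\alpha_2\beta^\perp$, where $\beta^\perp$ is a unit vector orthogonal to $\beta^*$. The coefficients have finite positive limits, and $\alpha_2/\alpha_1\to\tan\theta$ with $\theta\in(0,\pi/2)$. For every fixed $\varepsilon>0$,
$$\operatorname{dist}(\beta^\perp,\varepsilon wn^{-1/2}B^*)\to0.\tag{3.1}$$

We measure penalties in the units $\tau=\lambda\sqrt n/w$, and assume throughout that $\tau_1=O(1)$. Define
$$q=\frac{\theta-\sin\theta\cos\theta}{\pi},\qquad m=1-2q,\qquad \tau_c=\sqrt{\frac q{1-q}},\qquad \lambda_c=\frac{\tau_cw}{\sqrt n}.$$
The distance of iterate $t$ from the trapped state is
$$\Gamma_t=\|\beta^{(t)}-m\beta^*\|+|\ell_t-\theta/\pi|.$$

### 3.2 Main Results

**Theorem 3.1** (Sharp threshold). Assume Conditions 1–3 and $\sigma\to0$, where $\sigma=0$ is allowed. Fix $\gamma\in(0,1)$.

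(a) If $\lambda_1\le(1-\gamma)\lambda_c$ and the E-step is hard, then $\sup_{t\ge1}\Gamma_t\to0$ in probability.

(b) There are $C,c>0$, depending only on $\kappa$, such that the following holds for either E-step. If $\lambda_1\ge(1+\gamma)\lambda_c$ and $\lambda_\infty\ge C\sigma w/\sqrt n$, then whp
$$\|\beta^{(t)}-\beta^*\|\le\kappa^t+C(\Psi\lambda_\infty+\sigma)\quad\text{for all }t\ge2,$$
$$\limsup_{t\to\infty}\|\beta^{(t)}-\beta^*\|\ge c\lambda_\infty\mathcal R(\beta^*)-\sigma .$$

*Proof.* See Section 5. ∎

The first penalty determines whether EM escapes, and the limiting penalty determines its bias. The threshold does not shrink with $\sigma$, so at high SNR no single value serves both purposes. We have not optimized the noise term in (b).

As $\theta\downarrow0$, we have $\tau_c\sim\sqrt{2/(3\pi)}\,\theta^{3/2}$. Thus every ball of fixed radius around $\beta^*$ contains starting points that are trapped at small penalties. At the other extreme, $\tau_c<1$ for all $\theta<\pi/2$, so $\tau_1=1$ succeeds from any fixed positive correlation.

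The soft E-step is also trapped below $\lambda_c$, including at fixed SNR.

**Theorem 3.2** (Soft E-step). Assume Conditions 1–3 and $\lambda_1\le(1-\gamma)\lambda_c$, and use the soft E-step.

(a) For each $\varepsilon>0$ there is $\sigma_0>0$ such that, for every fixed $\sigma\in(0,\sigma_0]$ and every fixed $T$, whp $\max_{1\le t\le T}\Gamma_t\le\varepsilon$.

(b) Suppose $\sigma\to0$. If $T_n\ge1$ and $T_n\tau_1^2\to0$, then $\max_{1\le t\le T_n}\Gamma_t\to0$ in probability. If $n\tau_1^2\to0$, the same holds with $T_n=\infty$.

*Proof.* See Appendix B.1. ∎

Resampling removes the threshold.

**Theorem 3.3** (Resampling). Assume Conditions 1–3 and $\sigma\to0$. Run the resampled algorithm with either E-step and any constant penalty $0<\lambda=O(w/\sqrt n)$. Then whp
$$\|\beta^{(t)}-\beta^*\|\le2^{-t}+C(\Psi\lambda+\sigma)\quad\text{for all }2\le t\le e^{cn}.$$

*Proof.* See Appendix B.2. ∎

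## 4 Applications to Example Models

The initialization used in the simulations of Yi and Caramanis is diffuse.

**Lemma 4.1** (Random initialization). Assume Condition 1. Let $\beta^{(0)}$ be uniform on the sphere of fixed radius $\omega$ around $\beta^*$, independently of the data. Then Condition 3 holds in probability with $\theta=\arctan\omega$.

*Proof.* Write $\beta^{(0)}=\beta^*+\omega g/\|g\|$, and let $\tilde g$ be the component of $g$ orthogonal to $\beta^*$. Then $\alpha_1\to1$, $\alpha_2\to\omega$ and $\beta^\perp=\tilde g/\|\tilde g\|$. Condition 1 gives $\operatorname{dist}(\tilde g,2wB^*)=o(\sqrt n)$. It also forces $p/n\to\infty$, because $\mathcal D\le\sqrt p$. Dividing by $\|\tilde g\|\sim\sqrt p$ gives (3.1). ∎

By conditioning on $\beta^{(0)}$, all three theorems apply to this initialization.

### 4.1 Sparse Mixed Regression

**Corollary 4.2** (Sparse threshold). If $p/n\to\infty$ and $k\log(p/n)=o(n)$, then Conditions 1–2 hold with $w=\sqrt{2\log(p/n)}$ and $\Psi=\sqrt k$. Hence
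$$\lambda_c=\sqrt{\frac q{1-q}}\sqrt{\frac{2\log(p/n)}n}.$$

*Proof.* We have $\mathbb E\operatorname{dist}^2(g,xB^*)=p\,\mathbb E(|g_1|-x)_+^2=p\,e^{-x^2/2+o(x^2)}$ as $x\to\infty$. At $x=(1\pm\varepsilon)w$ this equals $n(p/n)^{1-(1\pm\varepsilon)^2+o(1)}$. The distance is 1-Lipschitz in $g$, so its variance is at most one, and Condition 1 follows. For Condition 2, let $\mathcal S=\overline{\mathcal S}$ be the coordinate subspace of the support. ∎

Suppose $\sigma=0$ and the nonzero entries of $\beta^*$ have equal magnitude. The theorems give the following comparison.

| Data | Penalty | Long-run error |
|---|---|---|
| reused | constant $\lambda\le(1-\gamma)\lambda_c$ | $2q+o(1)$ |
| reused | constant $\lambda\ge(1+\gamma)\lambda_c$ | $\asymp\lambda\sqrt k\gtrsim\sqrt{qk\log(p/n)/n}$ |
| reused | $\lambda_1\ge(1+\gamma)\lambda_c$, $\lambda_\infty=0$ | $0$ |
| fresh | constant $\lambda>0$, however small | $O(\lambda\sqrt k)$ |

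With noise and $p\ge n^{1+c}$, the usual Lasso penalty $\lambda\asymp\sigma\sqrt{\log p/n}$ has $\tau\asymp\sigma$. It falls below the threshold once the SNR exceeds a constant. By Theorem 3.2(b), as the SNR grows, soft EM with this penalty is still trapped after any $o(\mathrm{SNR}^2)$ iterations. It never escapes if $\mathrm{SNR}\gg\sqrt n$.

This is consistent with Yi and Caramanis. Their floor $\Delta$ is proportional to $\|\beta^*\|+\sigma$ and lies above $\lambda_c$. The schedule becomes necessary when the floor is lowered to the noise level.

### 4.2 Low-Rank Mixed Regression

**Corollary 4.3** (Low-rank threshold). If $p_1\asymp p_2$ and $k(p_1+p_2)\ll n\ll p_1p_2$, then Conditions 1–2 hold with $w=\sqrt{p_1}+\sqrt{p_2}$ and $\Psi\le\sqrt{2k}$. Hence
$$\lambda_c=\sqrt{\frac q{1-q}}\ \frac{\sqrt{p_1}+\sqrt{p_2}}{\sqrt n}.$$

*Proof.* If $g$ has singular values $\varsigma_1\ge\varsigma_2\ge\cdots$, then $\operatorname{dist}^2(g,xB^*)=\sum_j(\varsigma_j-x)_+^2$. The bound $\Pr(\varsigma_1>w+x)\le e^{-x^2/2}$ gives $\mathcal D((1+\varepsilon)w)\to0$. By the Marchenko–Pastur law, a positive fraction of the singular values exceed $(1-\varepsilon/2)w$. Therefore $\mathcal D((1-\varepsilon)w)^2\ge c_\varepsilon p_1p_2\gg n$.

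For Condition 2, let $\mathcal S$ consist of the matrices whose row and column spaces lie in those of $\beta^*$. Let $\overline{\mathcal S}^\perp$ consist of those whose row and column spaces are orthogonal to those of $\beta^*$. Matrices in $\overline{\mathcal S}$ have rank at most $2k$. ∎

## 5 Proof of Main Result

The algorithm uses only $|y_i|$, so we may take $Z_i=1$ and $y=u^*+\sigma\xi$, where $u^*=X\beta^*$. Let $\mathcal F$ be the $\sigma$-field generated by $(u^*,X\beta^\perp,\xi)$. Put $\rho(b)=w\mathcal R(b)/\sqrt n$, so that $\lambda\mathcal R=\tau\rho$ and $\rho(\beta^*)\le\chi$.

Define $K_1=\{r:\mathcal R^*(X^\top r)\le w\sqrt n\}$ and $K_\tau=\tau K_1$. If $\hat\beta$ solves the M-step with input $\psi$ and penalty $\tau$, then the residual $r=\psi-X\hat\beta$ satisfies
$$\langle r,Xb\rangle_n\le\tau\rho(b)\ \text{ for all }b,\qquad\langle r,X\hat\beta\rangle_n=\tau\rho(\hat\beta).\tag{5.1}$$
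Thus $r$ is the projection of $\psi$ onto $K_\tau$. The fit $u_\tau(\psi)=\psi-r$ is 1-Lipschitz and vanishes at zero. With respect to $\langle\cdot,\cdot\rangle_n$, it is the gradient of the convex function
$$\Phi_\tau(\psi)=\tfrac12\min_{r\in K_\tau}\|\psi-r\|_n^2 .$$

We use four lemmas. The first two bound the errors of the two steps.

**Lemma 5.1** (E-step). Let $s_i\in\{\pm1\}$ and $\mu>0$, and suppose $s_i\bar u_i\ge\mu|y_i|$. For either E-step,
$$\big|\mathcal E_i(u)-s_i|y_i|\big|\le\frac\sigma{\sqrt\mu}+\frac4\mu|u_i-\bar u_i|\,\mathbf 1\{|u_i-\bar u_i|\ge\mu|y_i|/2\}.$$

*Proof.* If the indicator is one, bound the left side by $2|y_i|$. Otherwise $s_iu_i>\mu|y_i|/2$. The hard error is then zero, and the soft error is at most $2|y_i|e^{-\mu y_i^2/\sigma^2}\le\sigma/\sqrt\mu$. ∎

**Lemma 5.2** (M-step stability). With probability at least $1-e^{-cn}$, the following holds for all $\psi$ and all $\tau>0$. With $\nu=\|\psi-u^*\|_n$, $b=\hat\beta-\beta^*$ and an absolute constant $C$,
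$$\|b\|\le C(\nu+\tau\chi),\qquad\rho(b)\le\nu^2/(4\tau)+2\chi\|b\|.$$

The third lemma computes the M-step on inputs that have not adapted to the design. For $f\in\mathbb R^n$, set
$$m_f=\frac{\langle f,u^*\rangle_n}{\|u^*\|_n^2},\qquad f^\circ=f-m_fu^*,\qquad\bar u_\tau(f)=f-\min\Big\{1,\frac\tau{\|f^\circ\|_n}\Big\}f^\circ .$$

**Lemma 5.3** (M-step limit). Let $f$ be $\mathcal F$-measurable with $\|f\|_n\le2$ whp, and let $\epsilon_n\to0$. Uniformly over bounded $\tau>0$ and over $\|\psi-f\|_n\le\epsilon_n$,
$$u_\tau(\psi)=\bar u_\tau(f)+o(1),\qquad\|\hat\beta-m_f\beta^*\|=o(1).$$

The last lemma is what controls unbounded time. It allows increments as small as a single label, and its failure probability is exponentially small.

**Lemma 5.4** (Curvature). Fix $c_0\in(0,1)$. Let $K\subseteq\mathbb R^n$ be closed and convex with $0\in K$, and let $W$ be a two-dimensional subspace. Let $U$ be Haar distributed among orthogonal maps fixing $W$ pointwise. Define $\Phi$ and $u$ as above, with $UK$ in place of $K_\tau$. Suppose deterministic vectors $z,d$, with $z_\perp=z-P_Wz$, satisfy
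$$\|z\|_n\le2,\quad\|z_\perp\|_n\ge c_0,\quad n^{-2}\le\|d\|_n\le\varepsilon,\quad\|P_{W+\mathbb Rz}\,d\|_n\le\varepsilon\|d\|_n .$$
Put $h(z)=\langle u(z),z_\perp\rangle_n/\|z_\perp\|_n^2$. For small fixed $\varepsilon$ and $n\ge n_0(\varepsilon,c_0)$, with probability at least $1-e^{-c\varepsilon^2n}$,
$$\Big|\Phi(z+d)-\Phi(z)-\langle u(z),d\rangle_n-\tfrac12h(z)\|d\|_n^2\Big|\le C\varepsilon\|d\|_n^2 .$$
Here $C,c$ depend only on $c_0$.

Lemmas 5.2–5.4 are proved in Appendix A.

**Proof of Theorem 3.1.**

**The first iteration.** Let $s_i=\operatorname{sgn}(X\beta^{(0)})_i$ and $v_i=s_i|y_i|$. Then $\psi^{(0)}=v$ for the hard rule, and $\psi^{(0)}=v+o(1)$ for the soft rule by dominated convergence.

Let $G,G'$ be independent standard normals. The signs of $G$ and $G\cos\theta+G'\sin\theta$ differ with probability $\theta/\pi$. In polar coordinates, this event contributes $\frac2\pi\int_0^\theta\sin^2\phi\,d\phi=q$ to $\mathbb EG^2$. The law of large numbers therefore gives $\ell_0\to\theta/\pi$, $m_v\to m$ and $\|v^\circ\|_n\to\sqrt{1-m^2}$. By Lemma 5.3, uniformly over bounded $\tau\ge0$,
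$$u_\tau(v)=\bar u_\tau+o(1),\qquad\bar u_\tau:=(1-a)v+amy,\qquad a=a(\tau)=\min\Big\{1,\frac\tau{\sqrt{1-m^2}}\Big\}.\tag{5.2}$$

At a correct label ($v_i=y_i$), the entry of $\bar u_\tau$ is $(1-a+am)y_i$. At a wrong label ($v_i=-y_i$), it is $(a(1+m)-1)y_i$. Since $\tau_c^2=(1-m)/(1+m)$, we have $a(1+m)=\min\{1+m,\tau/\tau_c\}$. So, for every $i$,
$$s_i(\bar u_\tau)_i\ge\gamma|y_i|\qquad\text{if }\tau\le(1-\gamma)\tau_c,\tag{5.3}$$
$$\operatorname{sgn}(y_i)(\bar u_\tau)_i\ge\min\{m,\gamma\}|y_i|\qquad\text{if }\tau\ge(1+\gamma)\tau_c.\tag{5.4}$$

**Part (a): curvature near the initial labels.** Write $\Phi=\Phi_{\tau_\infty}$, $u=u_{\tau_\infty}$ and $h=1-a(\tau_\infty)\ge\gamma$. Define the $\mathcal F$-measurable set
$$\mathcal N_\eta=\{\psi:\ |\psi_i|=|y_i|\text{ for all }i,\ \|\psi-v\|_n\le\eta\}.$$
We claim that for some fixed $\eta>0$, whp all $\psi,\psi'\in\mathcal N_\eta$ satisfy
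$$\Big|\Phi(\psi')-\Phi(\psi)-\langle u(\psi),\psi'-\psi\rangle_n-\frac h2\|\psi'-\psi\|_n^2\Big|\le\frac\gamma8\|\psi'-\psi\|_n^2 .\tag{5.5}$$

Take $W=\operatorname{span}(u^*,X\beta^\perp)$. Given $\mathcal F$, the law of $X$ is invariant under $X\mapsto UX$ for orthogonal $U$ fixing $W$. This map sends $K_\tau$ to $UK_\tau$. Hence Lemma 5.4 applies conditionally on $\mathcal F$ to each pair $z=\psi$, $d=\psi'-\psi\ne0$ that meets its hypotheses. We check that whp all pairs do.

The Gram matrix of $(u^*,X\beta^\perp,v)$ has a nonsingular limit, because $|G|\operatorname{sgn}(G\cos\theta+G'\sin\theta)$ is not linear in $(G,G')$. For small $\eta$, the Gram matrices of $(u^*,X\beta^\perp,\psi)$ with $\psi\in\mathcal N_\eta$ are therefore uniformly nonsingular. This provides $c_0=c_0(\theta)$. Fix $\varepsilon$ so that $C\varepsilon\le\gamma/16$ in Lemma 5.4.

By Lemma C.2, each $\psi\in\mathcal N_\eta$ differs from $v$ in at most $2\eta^{2/3}n$ coordinates, and $n^{-2}\le\|d\|_n\le2\eta$. The same lemma shows that $u^*$, $X\beta^\perp$ and $\psi$ have arbitrarily small norm on the support of $d$ when $\eta$ is small. By Cauchy–Schwarz and the Gram bound, $\|P_{W+\mathbb R\psi}d\|_n\le\varepsilon\|d\|_n$.

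For small $\eta$ there are at most $e^{c\varepsilon^2n/2}$ pairs, so a union bound applies. Finally, (5.2) gives $u(\psi)=h\psi+(1-h)mu^*+O(\eta)+o(1)$. Thus $h(\psi)=h+O(\eta)+o(1)$, which proves (5.5).

**Part (a): no escape.** By Lemma 5.1, (5.2) and (5.3), uniformly in $t\ge1$,
$$\|\psi^{(t)}-v\|_n\le\frac4\gamma\|\psi^{(t-1)}-v\|_n+o(1).\tag{5.6}$$
Fix $\eta'\in(0,\gamma\eta/8)$ and an integer $T_0$. By (5.6), $\psi^{(t)}=v+o(1)$ for $t\le T_0$. Suppose there is a first time $T$ with $\|\psi^{(T)}-v\|_n>\eta'$. Then $T>T_0$, and (5.6) shows that $\psi^{(t)}\in\mathcal N_\eta$ for all $t\le T$.

We first compare the penalties $\tau_t$ and $\tau_\infty$. Let $r,r'$ be the projections of some $\psi$, with $\|\psi\|_n\le2$, onto $K_{\tau_t}$ and $K_{\tau_\infty}$. Since $r'\in K_{\tau_t}$,
$$\|r-r'\|_n^2\le\|\psi-r'\|_n^2-\|\psi-r\|_n^2 .$$
Also $(\tau_\infty/\tau_t)r\in K_{\tau_\infty}$, and $\|r\|_n\le2\tau_t$ by Lemma C.1. So $\|\psi-r'\|_n\le\|\psi-r\|_n+2(\tau_t-\tau_\infty)$, and therefore
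$$\|u_{\tau_t}(\psi)-u(\psi)\|_n^2\le8(\tau_t-\tau_\infty)\le8\kappa^{t-1}.$$

Put $d_t=\psi^{(t)}-\psi^{(t-1)}$. The hard E-step maximizes the inner product with the fit over all labelings, so $\langle u_{\tau_t}(\psi^{(t-1)}),d_t\rangle_n\ge0$. The lower bound in (5.5) gives
$$\Phi(\psi^{(t)})-\Phi(\psi^{(t-1)})\ge\Big(\frac h2-\frac\gamma8\Big)\|d_t\|_n^2-C\kappa^{t/2}\qquad(t\le T).$$
Each coordinate takes only two values, so $\sum_{T_0<t\le T}\|d_t\|_n^2\ge\|\psi^{(T)}-\psi^{(T_0)}\|_n^2$. Let $d=\psi^{(T)}-v$. Summing, and using $\psi^{(T_0)}=v+o(1)$, we obtain
$$\Phi(v+d)-\Phi(v)\ge\Big(\frac h2-\frac\gamma8\Big)\|d\|_n^2-C\kappa^{T_0/2}-o(1).$$

The nonzero entries of $d$ are $-2s_i|y_i|$, so (5.3) gives $\langle\bar u_{\tau_\infty},d\rangle_n\le-\frac\gamma2\|d\|_n^2$. The upper bound in (5.5) now gives
$$\Phi(v+d)-\Phi(v)\le\Big(\frac h2+\frac\gamma8-\frac\gamma2\Big)\|d\|_n^2+o(1).$$
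The two bounds imply $\frac\gamma4\|d\|_n^2\le C\kappa^{T_0/2}+o(1)$, where the error terms do not depend on $T$. For large $T_0$ this contradicts $\|d\|_n>\eta'$.

Since $\eta'$ was arbitrary, $\sup_t\|\psi^{(t)}-v\|_n\to0$. Lemma 5.3 gives $\sup_{t\ge1}\|\beta^{(t)}-m\beta^*\|\to0$, and Lemma C.2 gives $\sup_t|\ell_t-\ell_0|\to0$. This proves (a).

**Part (b).** Let $\nu_t=\|\psi^{(t)}-u^*\|_n$ and $b_t=\beta^{(t)}-\beta^*$. By (5.2), (5.4) and Lemma 5.1, $\nu_1=o(1)$.

Let $\eta,c_1$ be small constants, take $\delta=\delta(\eta)$ from Lemma C.1, and let $c_2$ be small in terms of $\delta$. Suppose that
$$\nu_{t-1}\le\min\{c_1\tau_t,c_2\}.\tag{5.7}$$
This holds whp for $t=2$, because $\tau_2\ge\kappa\tau_c$. Lemmas 5.2 and C.1 give
$$\|b_t\|+\|Xb_t\|_n\le C(\nu_{t-1}+\tau_t\chi),\qquad\rho(b_t)\le c_1\nu_{t-1}+2\chi\|b_t\|.\tag{5.8}$$
Let $J=\{i:|(Xb_t-\sigma\xi)_i|\ge|y_i|/2\}$. Splitting according to whether $|y_i|\le\delta/2$,
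$$|J|/n\le\delta/2+16\|Xb_t-\sigma\xi\|_n^2/\delta^2\le\delta .$$
Apply Lemma 5.1 with $\bar u=y$ and $\mu=1$, and then Lemma C.1. Since $\|\xi\|_n\le2$,
$$\nu_t\le11\sigma+4\|(Xb_t)_J\|_n\le11\sigma+4\eta\|b_t\|+C\rho(b_t).\tag{5.9}$$
For $\eta,c_1$ small in terms of $\kappa$, (5.8) and (5.9) yield
$$\nu_t\le\tfrac\kappa4(\nu_{t-1}+\tau_t\chi)+11\sigma .$$

We have $\tau_{t+1}\ge\kappa\tau_t$, and the assumption on $\lambda_\infty$ ensures $22\sigma\le c_1\tau_\infty$. As $\chi,\sigma\to0$, condition (5.7) propagates to all $t$. Induction gives $\nu_t\le\kappa^{t-1}\nu_1+\chi\tau_{t+1}+15\sigma$. The upper bound follows from (5.8), since $\chi\tau_t=\Psi\lambda_\infty+o(1)\kappa^t$.

For the lower bound, let $L=\limsup_t\|b_t\|$. By (5.8) and (5.9), $\nu_t\le\nu_{t-1}/2+C(\|b_t\|+\sigma)$. Hence $\nu_t$, $\rho(b_t)$, $\|Xb_t\|_n$ and the residual norm $\|r_t\|_n\le\nu_{t-1}+\|Xb_t\|_n$ all have limit superior at most $C(L+\sigma)$. By decomposability and (5.1),
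$$\lambda_t\big(\mathcal R(\beta^*)-\Psi\|b_t\|\big)\le\lambda_t\mathcal R(\beta^{(t)})=\langle r_t,X\beta^{(t)}\rangle_n\le2\|r_t\|_n .$$
Since $\lambda_t\Psi\le1$, we conclude that $\lambda_\infty\mathcal R(\beta^*)\le C(L+\sigma)$. ∎

**Remark 5.5.** If $\tau_1\to0$, then (5.2) follows directly from $\|r\|_n\le2\tau$. In that case the conclusion $\sup_t|\ell_t-\theta/\pi|\to0$ of part (a) does not need (3.1). It holds for every data-independent direction $\beta^\perp$, including sparse ones.

## References

- S. Balakrishnan, M. Wainwright and B. Yu (2017). Statistical guarantees for the EM algorithm: From population to sample-based analysis. *Ann. Statist.* 45.
- P. Bellec and C.-H. Zhang (2021). Second order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* 49.
- K. Chandrasekher, A. Pananjady and C. Thrampoulidis (2021). Sharp global convergence guarantees for iterative nonconvex optimization: A Gaussian process perspective. arXiv:2109.09859.
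- R. Lederman, D. Silva-Sánchez, Z. Chen, G. Mordant, A. Balanov and T. Bendory (2026). The catastrophic failure of the k-means algorithm in high dimensions, and how Hartigan's algorithm avoids it. arXiv:2602.09936.
- C. Liaw, A. Mehrabian, Y. Plan and R. Vershynin (2016). A simple tool for bounding the deviation of random matrices on geometric sets. arXiv:1603.00897.
- M. McCoy and J. Tropp (2014). From Steiner formulas for cones to concentration of intrinsic volumes. *Discrete Comput. Geom.* 51.
- S. Negahban, P. Ravikumar, M. Wainwright and B. Yu (2012). A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statist. Sci.* 27.
- K. Okajima and T. Takahashi (2024). Asymptotic dynamics of alternating minimization for bilinear regression. arXiv:2402.04751.
- D. Silva-Sánchez and R. Lederman (2025). An observation on Lloyd's k-means algorithm in high dimensions. arXiv:2506.14952.
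- N. Städler, P. Bühlmann and S. van de Geer (2010). $\ell_1$-penalization for mixture regression models. *Test* 19.
- C. Thrampoulidis, S. Oymak and B. Hassibi (2014). The Gaussian min-max theorem in the presence of convexity. arXiv:1408.4837.
- R. Tibshirani and J. Taylor (2012). Degrees of freedom in lasso problems. *Ann. Statist.* 40.
- N. Wang, X. Zhang and Q. Mai (2023). Statistical analysis for a penalized EM algorithm in high-dimensional mixture linear regression model. arXiv:2307.11405.
- P. Wojtaszczyk (2010). Stability and instance optimality for Gaussian measurements in compressed sensing. *Found. Comput. Math.* 10.
- X. Yi and C. Caramanis (2015). Regularized EM algorithms: A unified framework and statistical guarantees. arXiv:1511.08551.
- L. Zhang, R. Ma, T. Cai and H. Li (2020). Estimation, confidence intervals, and large-scale hypotheses testing for high-dimensional mixed linear regression. arXiv:2011.03598.

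## A Proofs about the M-step

### A.1 Proof of Lemma 5.2

Work on the event of Lemma C.1 with $\eta=1/2$. By (5.1) and decomposability,
$$\langle r,Xb\rangle_n\ge\tau\big(\rho(\hat\beta)-\rho(\beta^*)\big)\ge\tau\big(\rho(b)-2\chi\|b\|\big).$$
Since $r+Xb=\psi-u^*$, the left side is at most each of
$$\nu^2/4,\qquad \nu\|r\|_n\le2\tau\nu,\qquad \nu\|Xb\|_n-\|Xb\|_n^2 .$$
Therefore
$$\rho(b)\le\min\{\nu^2/(4\tau),2\nu\}+2\chi\|b\|,\qquad\|Xb\|_n\le\nu+\sqrt{2\tau\chi\|b\|}.$$
Substitute these into $\|b\|/2\le\|Xb\|_n+C\rho(b)$ and use $\chi\to0$. ∎

### A.2 Proof of Lemma 5.3

Write $f^\circ=\|f^\circ\|_nz$, where $z$ is $\mathcal F$-measurable, $\|z\|_n=1$ and $z\perp u^*$. Let $V=\operatorname{span}(\beta^*,\beta^\perp)^\perp$. Given $\mathcal F$, the vector $g=P_VX^\top z/\sqrt n$ is standard Gaussian on $V$, and
$$\langle z,Xb\rangle_n=\langle g,b\rangle/\sqrt n+\langle z,X\beta^\perp\rangle_n\langle\beta^\perp,b\rangle .$$
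Any vector $g_0$ satisfies $\langle g_0,b\rangle\le x\mathcal R(b)+\operatorname{dist}(g_0,xB^*)\|b\|$. Since $V$ has codimension two, Conditions 1 and 3 give, uniformly in $b$,
$$\frac{\langle g,b\rangle}{\sqrt n}\le(1+o(1))\rho(b)+o(1)\|b\|,\qquad|\langle\beta^\perp,b\rangle|\le o(1)\big(\rho(b)+\|b\|\big).\tag{A.1}$$

**Fitted values.** Fix $\varepsilon\in(0,1)$, and let $\beta'$ solve the M-step with input $(1-\varepsilon)z$ and $\tau=1$. Lemma C.1 gives $\|\beta'\|\le2\|X\beta'\|_n+C\rho(\beta')$. By (5.1) and (A.1),
$$\|X\beta'\|_n^2=(1-\varepsilon)\langle z,X\beta'\rangle_n-\rho(\beta')\le-\tfrac\varepsilon2\rho(\beta')+o(1)\|\beta'\|\le o(1)\|X\beta'\|_n .$$
Now $\|X\beta'\|_n$ is the distance from $(1-\varepsilon)z$ to $K_1$. As $\varepsilon$ is arbitrary, $z$ is within $o(1)$ of $K_1$.

The projection of $f$ onto the disc $\mathbb D=\{r\perp u^*:\|r\|_n\le\tau\}$ is $r^\circ=\min\{\tau,\|f^\circ\|_n\}z$. By the above, $r^\circ$ is within $o(1)$ of $K_\tau$. Conversely, every $r\in K_\tau$ has $|\langle r,u^*\rangle_n|\le\tau\chi$ and $\|r\|_n\le(1+o(1))\tau$, so it is within $o(1)$ of $\mathbb D$.

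It follows that the projection of $f$ onto $K_\tau$ is within $o(1)$ of some $\tilde r\in\mathbb D$ with $\|f-\tilde r\|_n\le\|f-r^\circ\|_n+o(1)$. Then
$$\|\tilde r-r^\circ\|_n^2\le\|f-\tilde r\|_n^2-\|f-r^\circ\|_n^2=o(1).$$
Since $u_\tau$ is 1-Lipschitz, the first assertion follows.

**Coefficients.** Let $b=\hat\beta-m_f\beta^*$. We have shown that $Xb=\alpha z+o(1)$, where $\alpha=(\|f^\circ\|_n-\tau)_+\le2$. By (5.1),
$$\tau\rho(\hat\beta)=\langle r,Xb\rangle_n+m_f\langle r,u^*\rangle_n\le\tau(\alpha+o(1)).$$
Hence $\rho(b)\le\alpha+o(1)$, and Lemma C.1 bounds $\|b\|$ by an absolute constant $C_0$. By (A.1), $\langle\beta^\perp,b\rangle=o(1)$, so $\langle g,b\rangle/\sqrt n=\alpha+o(1)$. Thus whp $b$ belongs to
$$\mathcal B=\{b:\ \|b\|\le C_0,\ \rho(b)\le3,\ \langle g,b\rangle/\sqrt n\ge\rho(b)-\varepsilon^2\}.$$

We show that $\mathcal B$ has small Gaussian width. Let $g'$ be standard Gaussian on $V$ and independent of $(\mathcal F,g)$. Apply the first bound in (A.1) to $(g\pm\varepsilon g')/\sqrt{1+\varepsilon^2}$. On $\mathcal B$ this gives $\varepsilon|\langle g',b\rangle|/\sqrt n\le4\varepsilon^2+o(1)$. So whp
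$$\sup_{b\in\mathcal B}|\langle g',b\rangle|\le5\varepsilon\sqrt n.\tag{A.2}$$
The supremum is $C_0$-Lipschitz in $g'$. Its conditional mean given $(\mathcal F,g)$ is therefore at most $6\varepsilon\sqrt n$ whp.

Let $Q$ project $\mathbb R^n$ onto $z^\perp$. Given $(\mathcal F,g)$, the matrix $QXP_V$ is a standard Gaussian map from $V$ to $z^\perp$. Apply the deviation inequality (C.2) to $P_V\mathcal B$, and apply (A.2) with $g'=P_VX^\top u^*/\|u^*\|$. Uniformly on $\mathcal B$, we get
$$\|QXP_Vb\|_n=\|P_Vb\|+O(\varepsilon),\qquad\langle u^*,QXP_Vb\rangle_n=O(\varepsilon).$$
Since $QXb=o(1)$ and $\langle\beta^\perp,b\rangle=o(1)$, we also have $\langle\beta^*,b\rangle u^*+QXP_Vb=o(1)$. Taking the inner product with $u^*$ gives $\langle\beta^*,b\rangle=O(\varepsilon)$, and then $\|P_Vb\|=O(\varepsilon)$. As $\varepsilon$ is arbitrary, $\|b\|=o(1)$. ∎

### A.3 Proof of Lemma 5.4

We smooth slightly, because $u$ is only differentiable almost everywhere. Let $f_1,f_2$ be an orthonormal basis of $W$, and let $f_0=z_\perp/\|z_\perp\|$. Put $\zeta=\sum_{j=0}^2t_jf_j$, with $t_j$ independent and uniform on $[-n^{-3},n^{-3}]$. Fix $x\in[0,1]$ and set
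$$\psi_x=z+xd+\zeta,\qquad\nu=\|(z+xd)_\perp\|_n\in[c_0/2,3].$$
Let $H_x$ be the Jacobian of $u$ at $\psi_x$. If $u_K$ is the fit map for $K$, then $u(\psi)=Uu_K(U^\top\psi)$.

**The trace of $H_x$.** Decompose $U^\top\psi_x$ into its component in $W$, the norm of its component in $W^\perp$, and the direction of that component. The direction is uniform and independent of the other two parts. For $\varepsilon\le c_0/4$, the norm has derivative at least $1/2$ in $t_0$. The first two parts therefore have joint density at most $n^9$, supported within distance one of $(P_W(z+xd),\nu\sqrt n)$.

Under $N(P_W(z+xd),\nu^2I_n)$, the direction is again uniform and independent. The first two parts have density at least $c$ on that region, since the norm is $\nu$ times a chi variable with $n-2$ degrees of freedom. So the law of $U^\top\psi_x$ is at most $Cn^9$ times this Gaussian law.

In particular, $H_x$ exists almost surely. By Lemma C.3, except with probability $Cn^9e^{-\varepsilon^2n}$,
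$$\frac{\operatorname{tr}H_x}n=\frac{\langle u(\psi_x),\psi_x-P_W(z+xd)\rangle_n}{\nu^2}+O(\varepsilon)=h(z)+O(\varepsilon).$$
The last step uses $\|\psi_x-z\|_n\le2\varepsilon$ and the Lipschitz property of $u$.

**The quadratic form.** Write $d=d'+d''$, where $d'$ is the projection of $d$ onto $W+\mathbb R\psi_x$. The hypotheses give $\|d'\|_n\le C\varepsilon\|d\|_n$. Condition on $\zeta$ and $U^\top\psi_x$. Then $U^\top H_xU$ is a fixed symmetric matrix with spectrum in $[0,1]$. The vector $U^\top d''$ is uniform on a sphere in a subspace of codimension three. By concentration on the sphere, except with probability $2e^{-c\varepsilon^2n}$,
$$\langle d'',H_xd''\rangle_n=\big(\operatorname{tr}H_x/n+O(\varepsilon)\big)\|d''\|_n^2 .$$
Combining the two steps, except with probability $e^{-c\varepsilon^2n}$,
$$\langle d,H_xd\rangle_n=(h(z)+O(\varepsilon))\|d\|_n^2 .\tag{A.3}$$

**Integration.** Now let $x$ be uniform on $[0,1]$. By Fubini and Markov, for all $U$ outside an event of probability $e^{-c'\varepsilon^2n}$, (A.3) fails with probability at most $\varepsilon$ over $(x,\zeta)$. Define
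$$S(z')=\Phi(z'+d)-\Phi(z')-\langle u(z'),d\rangle_n=\int_0^1\langle u(z'+xd)-u(z'),d\rangle_n\,dx .$$
Since $0\preceq H_x\preceq I$ and $|h(z)|\le2/c_0$, every such $U$ satisfies
$$\mathbb E_\zeta S(z+\zeta)=\mathbb E_\zeta\int_0^1(1-x)\langle d,H_xd\rangle_n\,dx=\big(\tfrac12h(z)+O(\varepsilon)\big)\|d\|_n^2 .$$
Finally, $|S(z+\zeta)-S(z)|\le2\|\zeta\|_n\|d\|_n\le\varepsilon\|d\|_n^2$, because $\|d\|_n\ge n^{-2}$. ∎

## B Proofs about the Soft E-step and Resampling

### B.1 Proof of Theorem 3.2

Let $s$ and $v$ be as in Section 5, and fix a small $x\in(0,1/4)$. Call an index $i$ *locked* for $\psi$ if $|y_i|\ge x$ and $s_i\psi_i\ge(1-x)|y_i|$.

**Part (a).** Define $\mathcal F$-measurable vectors by $f_0=\psi^{(0)}$ and $f_t=\mathcal E(\bar u_{\tau_t}(f_{t-1}))$. The map $\mathcal E_i$ is $M^2/\sigma^2$-Lipschitz when $|y_i|\le M$, and is always bounded by $|y_i|$. Taking $M$ large shows that $\mathcal E$ preserves $o(1)$ errors. By Lemma 5.3 and induction, for each fixed $t\ge1$,
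$$\psi^{(t)}=f_t+o(1),\qquad\|\beta^{(t)}-m_{f_{t-1}}\beta^*\|=o(1).$$

Let $J$ be the set of indices that are locked for $f_0$ and satisfy $|y_i-u_i^*|\le x|y_i|$. If $\sigma_0\le x$ is small enough, the law of large numbers gives $\|y_{J^c}\|_n\le2x$ and $|\ell_0-\theta/\pi|\le x$ whp.

Suppose all of $J$ is locked for $f_{t-1}$. Then $\|f_{t-1}-v\|_n\le6x$. Hence $m_{f_{t-1}}=m+O(x)$ and $\|f_{t-1}^\circ\|_n=\sqrt{1-m^2}+O(x)$. The calculation leading to (5.3) then gives, for $i\in J$,
$$s_i\,\bar u_{\tau_t}(f_{t-1})_i\ge(\gamma-Cx)|y_i|\ge\gamma x/2 .$$
Choose $\sigma_0$ so that also $\tanh(\gamma x^2/(2\sigma_0^2))\ge1-x$. Then all of $J$ is locked for $f_t$.

Thus $\|f_t-v\|_n\le6x$ for every $t$, with $\sigma_0$ independent of $t$. By Lemma C.2, $\Gamma_t\le Cx^{2/3}+o(1)$ for each fixed $t$. Take $x$ small.

**Part (b).** Suppose $i$ is locked for $\psi^{(t-1)}$ and the residual at step $t$ has $|r_i|\le x/4$. Then $s_i(X\beta^{(t)})_i\ge x/2$. Since $\sigma\to0$, index $i$ is locked for $\psi^{(t)}$.

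Lemma C.1 gives $\|r\|^2\le4n\tau_1^2$. So at most $64n\tau_1^2/x^2$ indices become unlocked in each step. If $T_n\tau_1^2\to0$, the total up to time $T_n$ is $o(n)$. If $n\tau_1^2\to0$, no index ever becomes unlocked.

Initially, all but $o(n)$ indices with $|y_i|\ge x$ are locked. By Lemma C.2, $\|\psi^{(t)}-v\|_n\le4x+o(1)$ throughout the stated horizon. Since $x$ is arbitrary, Lemmas 5.3 and C.2 complete the proof. ∎

### B.2 Proof of Theorem 3.3

Lemma 5.3 gives $\|\beta^{(1)}-m\beta^*\|=o(1)$. On the second batch, independence gives $X\beta^{(1)}=my+o(1)$. Lemma 5.1 with $\bar u=my$ and $\mu=m$ shows that the pseudo-responses are $u^*+o(1)$. By Lemma 5.2, $\|b_2\|=o(1)$, where $b_t=\beta^{(t)}-\beta^*$.

On batch $t\ge3$, conditionally on the past, $Xb_{t-1}$ is $\|b_{t-1}\|$ times a standard Gaussian vector. Fix $\eta$ and take $\delta$ from Lemma C.2. If $\|b_{t-1}\|$ is below a small constant, then the set $J=\{i:|(Xb_{t-1}-\sigma\xi)_i|\ge|y_i|/2\}$ has size at most $\delta n$, as in Section 5. The pseudo-response error is then at most
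$$11\sigma+4\|(Xb_{t-1})_J\|_n\le11\sigma+4\eta\|b_{t-1}\|.$$
For small $\eta$, Lemma 5.2 gives $\|b_t\|\le\|b_{t-1}\|/2+C(\Psi\lambda+\sigma)$. Since $\Psi\lambda+\sigma\to0$, the error stays below the required constant. Each step fails with probability at most $e^{-c'n}$, and a union bound over $t\le e^{c'n/2}$ finishes the proof. ∎

## C Supporting Lemmas

We use two published inequalities. Let $A$ be an $N\times p$ standard Gaussian matrix, and let $g\in\mathbb R^p$ and $g'\in\mathbb R^N$ be independent standard Gaussian vectors.

*Gordon's inequality* (Thrampoulidis et al., 2014, Theorem II.1(i)). For $r,b$ ranging over compact sets, continuous $F$, and $x\in\mathbb R$,
$$\Pr\Big(\min_r\max_b\,[r^\top Ab+F(r,b)]<x\Big)\le2\Pr\Big(\min_r\max_b\,[\|r\|g^\top b+\|b\|g'^\top r+F(r,b)]\le x\Big).\tag{C.1}$$

*Matrix deviation* (Liaw et al., 2016, Theorem 1.4). For bounded $\mathcal T\subset\mathbb R^p$ and $x\ge0$, with probability at least $1-e^{-x^2}$,
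$$\sup_{b\in\mathcal T}\big|\|Ab\|-\sqrt N\|b\|\big|\le C\Big(\mathbb E\sup_{b\in\mathcal T}\langle g,b\rangle+x\sup_{b\in\mathcal T}\|b\|\Big).\tag{C.2}$$

**Lemma C.1.** Assume Condition 1. For each $\eta\in(0,1)$ there are $\delta,c>0$ such that, for large $n$, the following hold with probability at least $1-e^{-cn}$.

1. For all $\tau\ge0$ and $r\in K_\tau$, $\|r\|_n\le(1+\eta)\tau$.
2. For all $b$ and all $|J|\le\delta n$, both $\big|\|Xb\|_n-\|b\|\big|$ and $\|(Xb)_J\|_n$ are at most $\eta\|b\|+C\rho(b)$, with $C$ absolute.

*Proof.* Let $x=w/(1+\eta)$. By duality,
$$\operatorname{dist}(X^\top r,xB^*)=\max_{\|b\|\le1}\,[r^\top Xb-x\mathcal R(b)].$$
By (C.1), the minimum of this over $\|r\|=1$ is below one with probability at most $2\Pr(\operatorname{dist}(g,xB^*)\le\|g'\|+1)$. This is at most $e^{-cn}$, by Condition 1 and Gaussian concentration. Otherwise $\mathcal R^*(X^\top r)\ge x\|r\|$ for all $r$, which gives part 1.

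For part 2, let $\mathcal T=\{b:\eta_0\sqrt n\|b\|+2w\mathcal R(b)\le1\}$. Its radius is at most $1/(\eta_0\sqrt n)$. Its Gaussian width is at most $1+\mathcal D(2w)/(\eta_0\sqrt n)\le2$. By (C.2) and homogeneity, any fixed submatrix $A$ of $N$ rows of $X$ satisfies
$$\big|\|Ab\|-\sqrt N\|b\|\big|\le C\sqrt n\,\big(\eta_0\|b\|+\rho(b)\big)\quad\text{for all }b,$$
with probability at least $1-e^{-\eta_0^2n}$. Take $\eta_0=\eta/(2C)$. Apply this to $X$ and to every submatrix with $\lfloor\delta n\rfloor$ rows, choosing $\delta\le\eta^2/4$ so small that there are at most $e^{\eta_0^2n/2}$ of them. ∎

**Lemma C.2.** Let $\sigma\le1$ and fix $x,\eta>0$. Let $g\in\mathbb R^n$ have i.i.d. centered Gaussian entries of variance at most two. There are $\delta,c>0$ such that, for large $n$, the following hold with probability at least $1-e^{-cn}$.

1. $\|g\|_n\le2$, and $\|g_J\|_n\le\eta$ for all $|J|\le\delta n$.
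2. At most $xn$ indices have $|y_i|\le x$.
3. If $\|\psi-v\|_n\le\eta$, then at most $2\eta^{2/3}n$ indices have $\psi_iv_i\le0$.

Moreover, $\min_i|y_i|\ge n^{-3/2}$ whp.

*Proof.* Part 1 follows from chi-square tail bounds and a union bound over $J$. Part 2 and the last claim follow from $\Pr(|y_i|\le x)\le0.8x$. An index counted in part 3 has $|\psi_i-v_i|\ge|y_i|$. By part 2 there are at most $(x+\eta^2/x^2)n$ such indices, and we take $x=\eta^{2/3}$. ∎

**Lemma C.3.** Let $\Pi$ be the projection onto a nonempty closed convex subset of $\mathbb R^n$. Let $u(\psi)=\psi-\Pi\psi$, with Jacobian $H(\psi)$. If $\psi\sim N(\psi_0,\nu^2I_n)$ and $0<\varepsilon\le1/2$, then with probability at least $1-2e^{-\varepsilon^2n}$,
$$\Big|\frac{\operatorname{tr}H(\psi)}n-\frac{\langle u(\psi),\psi-\psi_0\rangle_n}{\nu^2}\Big|\le\varepsilon\Big(2+\frac{\|u(\psi)\|_n^2}{2\nu^2}\Big).$$

*Proof.* Almost everywhere, $H$ exists and is symmetric with spectrum in $[0,1]$. For $x=\pm\varepsilon$, the map $\psi\mapsto\psi+xu(\psi)$ preserves $\Pi\psi$ and multiplies $u(\psi)$ by $1+x$. It is therefore a bi-Lipschitz bijection of $\mathbb R^n$. Changing variables in the Gaussian integral gives
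$$\mathbb E\Big[\det(I+xH)\exp\Big(-\frac{xn\langle u,\psi-\psi_0\rangle_n}{\nu^2}-\frac{x^2n\|u\|_n^2}{2\nu^2}\Big)\Big]=1 .$$
Use $\log\det(I+xH)\ge x\operatorname{tr}H-x^2n$, and apply Markov's inequality at level $e^{\varepsilon^2n}$ for each sign of $x$. ∎
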